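# Minimax nonparametric hypothesis testing by fourth powers: a short proof for an inhomogeneous alternative

Claude

*Autonomous unpublished manuscript*

*Running title:* Testing by fourth powers.

**Abstract.** A signal observed in Gaussian white noise of level $\varepsilon$ is to be distinguished from zero in the $L_2$-norm. Lepski and Spokoiny (1999) showed that over a Besov ball $B^s_{p,q}(M)$ with $1\le p\le 2$, $1\le q\le\infty$ and $sp>1$, the minimax rate of testing is $\varepsilon^{4s''/(4s''+1)}$, where $s''=s-\frac1{2p}+\frac14$. We give a short, self-contained proof. The test statistic is a single weighted sum of fourth powers of empirical coefficients, with no bandwidth selection, sample splitting or thresholding of coefficients. Its analysis uses two Gaussian moments and Chebyshev's inequality. The lower bound follows from an exact second-moment computation. Both bounds hold for every $\varepsilon\le1$. The lower bound excludes only a degenerate reading of the Besov norm at integer $s$, under which it is false.

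*Mathematics Subject Classification.* 62G10; Secondary 62G20.

*Key words and phrases.* Besov ball, fourth-power statistic, minimax hypothesis testing, signal detection.

## 1. Introduction

This paper concerns the detection of a function $f$ from the observation $dX=f\,dt+\varepsilon\,dW$. When $f$ has smoothness $s$ in $L_2$, a chi-square test detects signals of $L_2$-norm of order $\varepsilon^{4s/(4s+1)}$, and this order is optimal, see Ingster (1982, 1993). When smoothness is measured in $L_p$ with $p<2$, the energy of $f$ may sit in a few narrow peaks, which that test misses. Lepski and Spokoiny (1999) found the optimal rate in this case. Their test splits the data, selects a kernel bandwidth at every point from one part, and computes a quadratic statistic from the other. Most of their proof is spent on controlling the random bandwidth.

The simplest alternatives known to us use thresholding. Spokoiny (1996) sums squared wavelet coefficients at coarse levels and thresholded, recentred squares at fine levels, with thresholds that grow with the level. Cai and Low (2005) use a statistic of the same kind to estimate $\|f\|^2$ and draw consequences for testing. These arguments need a schedule of thresholds, and bounds on the bias and variance of a thresholded Gaussian square that are uniform in the mean and in the threshold; see Lemma 1 of Cai and Low. Ingster and Suslina (2000) treat a much wider family of problems by solving extremal problems over product priors. For $\ell_p$-bodies, Baraud (2002) and Laurent, Loubes and Marteau (2012) combine a chi-square test with tests of single coordinates, at the cost of a logarithmic factor in their general upper bounds.

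We show that the large coefficients need not be selected at all. Let $Y_\psi$ be the standardized empirical coefficients in a dyadic basis with levels $\Psi_0,\Psi_1,\dots$. For $1\le p\le2$, $sp>1$ and a suitable $N$, the statistic

$$T=\sum_{j\ge0}\min(1,N2^{-j})\sum_{\psi\in\Psi_j}(Y_\psi^4-3)$$

attains the optimal rate. The analysis of thresholded variables is replaced by the formulas for $EY^4$ and $EY^8$ and by the one-line inequality (3.1). No Gaussian tail bound, union bound or limit theorem is needed. We work directly from the definition of the Besov norm by local oscillations, so no embedding theorem or wavelet characterization is needed either.

Several ingredients are borrowed. Tests based on sums of powers are classical, see Ingster and Suslina (2003, Section 3.1). The closest earlier observation is that of Kock and Preinerstorfer (2021, Corollary 3.2): in dimension $d$, the $\ell_r$-norm test with $r>2$ detects a mean $\theta$ when either $\|\theta\|_2^2$ or $\|\theta\|_r^r$ is much larger than $\sqrt d$. Our basis is that of Alpert (1993). The lower bound follows Ingster's second-moment method, with the number and size of peaks found by Lepski and Spokoiny. Priors with a fixed number of peaks are used by Baraud (2002), and putting one peak in each block is the independent blocks prior of sparse estimation, see Johnstone (2019). What we have not found in the literature is the use of a weighted fourth-power statistic to obtain the $L_2$ rate for $p<2$.

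Section 2 states the results and Section 3 defines the test. Section 4 contains complements that the main argument does not use. The proofs are in Section 5.

## 2. The minimax rate of testing

### 2.1. The model

We observe

$$dX(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le1, \tag{2.1}$$

where $W$ is a Brownian motion, $f\in L_2[0,1]$ and $0<\varepsilon\le1$. The law of $X$ is denoted by $P_f$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$.

### 2.2. The null and the alternative

Fix $1\le p\le2$, $1\le q\le\infty$, $s>1/p$, $M>0$ and an integer $m\ge0$. Put

$$\operatorname{osc}f(x,h)=\inf_{P}\ \sup_{y\in[0,1],\,|y-x|\le h}|f(y)-P(y)|,\qquad \omega_f(h)=\|\operatorname{osc}f(\cdot,h)\|_p,$$

where $P$ ranges over polynomials of degree at most $m$. The function $\omega_f$ is nondecreasing. The ball $B^s_{p,q}(M)$ consists of the functions for which

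$$\|f\|_{B^s_{p,q}}=\|f\|_p+\Big[\int_0^1\big(h^{-s}\omega_f(h)\big)^q\,\frac{dh}h\Big]^{1/q}\le M.$$

For $q=\infty$ the last term is $\sup_{0<h\le1}h^{-s}\omega_f(h)$. We test $H_0: f=0$ against

$$H_1:\quad f\in\mathcal F(\varrho)=\{f\in B^s_{p,q}(M):\ \|f\|\ge\varrho\}.$$

For the lower bound we also assume that

$$m+1>s,\qquad\text{or}\qquad m+1=s\ \text{ and }\ q=\infty. \tag{2.2}$$

*Remark 2.1.* Lepski and Spokoiny take $m=\lfloor s\rfloor$, which satisfies (2.2) under the usual meaning of that symbol. For integer $s$ their wording gives $m=s-1$ instead. We cover both readings, except for the lower bound when $m=s-1$ and $q<\infty$. In that case the ball contains only polynomials and the lower bound is false, see Section 4.3.

### 2.3. The problem of hypothesis testing

A test $\phi$ is a measurable function of $X$ with values in $\{0,1\}$, and the value 1 means rejection of $H_0$. Its two error probabilities are

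$$\alpha_0(\phi)=P_0(\phi=1),\qquad \alpha_1(\phi,\varrho)=\sup_{f\in\mathcal F(\varrho)}P_f(\phi=0).$$

We seek the smallest order of $\varrho$ at which both can be kept below prescribed values.

### 2.4. The main results

Define

$$\varrho_\varepsilon=\varepsilon^{\frac{4s''}{4s''+1}},\qquad s''=s-\frac1{2p}+\frac14. \tag{2.3}$$

The following are Theorems 2.1 and 2.2 of Lepski and Spokoiny (1999), in nonasymptotic form.

**Theorem 2.1.** *Let $1\le p\le2$, $1\le q\le\infty$, $sp>1$, and assume (2.2). There is $a_0>0$, depending only on $s,p,q,m,M$, such that for all $0<\varepsilon\le1$, all $0<a\le a_0$ and every test $\phi$,*

$$\alpha_0(\phi)+\alpha_1(\phi,a\varrho_\varepsilon)\ge1-\big[\exp(e^{a^2}-1)-1\big]^{1/2}.$$

*In particular, if $\varrho'_\varepsilon/\varrho_\varepsilon\to0$, then any tests $\phi_\varepsilon$ satisfy*

$$\liminf_{\varepsilon\to0}\,[\alpha_0(\phi_\varepsilon)+\alpha_1(\phi_\varepsilon,\varrho'_\varepsilon)]\ge1.$$

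**Theorem 2.2.** *Let $1\le p\le2$, $1\le q\le\infty$, $sp>1$, $m\ge0$ and $\alpha_0,\alpha_1>0$. There are tests $\phi^*_\varepsilon$ and a constant $c_1$, depending only on $s,p,m,M,\alpha_0,\alpha_1$, such that for all $0<\varepsilon\le1$,*

$$\alpha_0(\phi^*_\varepsilon)\le\alpha_0,\qquad\alpha_1(\phi^*_\varepsilon,c_1\varrho_\varepsilon)\le\alpha_1.$$

Both proofs use the effective dimension $N=\varepsilon^{-2/(2s+1-1/p)}\ge1$. With $\sigma=sp+p/2-1$, it satisfies

$$\varrho_\varepsilon^2=\varepsilon^2\sqrt N,\qquad\varepsilon^{-p}=N^{\sigma+1/2}. \tag{2.4}$$

## 3. A test procedure

### 3.1. Preliminaries

We first motivate the construction. By (2.4), we must detect an energy of order $\sqrt N$ in units of $\varepsilon^2$, so we can afford a statistic with null variance of order $N$. This allows full weight for the first $N$ coefficients and weight $w=N/i$ for the $i$-th coefficient after that.

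Let $Y\sim\mathcal N(\theta,1)$. The term $w(Y^2-1)$ has mean $w\theta^2$, so it recovers only the fraction $w$ of the energy $\theta^2$. The term $w(Y^4-3)$ has mean $w(6\theta^2+\theta^4)$, so it recovers all of it once $w\theta^2\ge1$. Smaller coefficients are controlled by their $p$-th powers. Precisely, for $w>0$ and $p\le2$,

$$\theta^2\le w\theta^4+w^{p/2-1}|\theta|^p. \tag{3.1}$$

Indeed, the first term on the right is at least $\theta^2$ if $w\theta^2\ge1$, and the second is at least $\theta^2$ otherwise.

### 3.2. A piecewise polynomial basis

Let $V_j$ be the space of functions that are polynomials of degree at most $m$ on each dyadic interval of length $2^{-j}$. These spaces increase. Their union contains the dyadic step functions and is therefore dense in $L_2[0,1]$.

For a dyadic interval $I$, let $U_I$ consist of the functions that vanish outside $I$, are polynomials of degree at most $m$ on each half of $I$, and are orthogonal to all polynomials of degree at most $m$. Then $\dim U_I=m+1$, and $V_{j+1}$ is the orthogonal sum of $V_j$ and the spaces $U_I$ with $|I|=2^{-j}$.

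Let $\Psi_0$ be an orthonormal basis of $V_1$. For $j\ge1$, let $\Psi_j$ be the union of orthonormal bases of the spaces $U_I$ with $|I|=2^{-j}$. Then $\bigcup_{j\ge0}\Psi_j$ is an orthonormal basis of $L_2[0,1]$, and $\#\Psi_j\le2(m+1)2^j$. Set

$$Y_\psi=\varepsilon^{-1}\int_0^1\psi\,dX,\qquad\theta_\psi=\varepsilon^{-1}\langle f,\psi\rangle.$$

Under $P_f$ the variables $Y_\psi$ are independent, and $Y_\psi\sim\mathcal N(\theta_\psi,1)$.

### 3.3. A test

Define

$$T=\sum_{j\ge0}w_j\sum_{\psi\in\Psi_j}(Y_\psi^4-3),\qquad w_j=\min(1,N2^{-j}). \tag{3.2}$$

The series converges almost surely under every $P_f$, by Lemma 5.4. The test is

$$\phi^*_\varepsilon=\mathbf 1\big(T>z\sqrt N\big), \tag{3.3}$$

where $z$ depends only on $m,\alpha_0,\alpha_1$ and is chosen at the end of Section 5.2.

## 4. Some further developments

The remarks in this section refer to the proofs in Section 5.

### 4.1. Sobolev classes

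Let $s$ be an integer, $1\le p\le 2$ and $sp>1$. Both theorems remain true for the class $\{\|f^{(s)}\|_p\le M\}$. With $m=s-1$, Taylor's formula gives

$$\operatorname{osc}f(x,h)\le h^{s-1}\int_{[0,1]\cap[x-h,x+h]}|f^{(s)}(t)|\,dt.$$

Hence $\omega_f(h)\le2Mh^s$, and a bound of this form is all that the proof of Theorem 2.2 uses. In the proof of Theorem 2.1, Lemma 5.1 is replaced by the identity $\|f_\kappa^{(s)}\|_p=a\varepsilon n^{2s+1-1/p}\|G^{(s)}\|_p$.

### 4.2. Higher powers and rougher signals

Let $0<p\le2$, assume only that $\sigma>0$, and define the smoothness class by the coefficient bound (5.3). The upper bound still holds if $Y^4-3$ is replaced by $Y^r-E\xi^r$. Here $\xi$ is standard normal, $r\ge4$ is even, and $\gamma=(2-p)/(r-2)<\sigma$.

Indeed, by the binomial formula this variable has mean at least $\theta^2+\theta^r$ and variance at most $C_r(1+\theta^{2r-2})$. Inequality (3.1) becomes $\theta^2\le w\theta^r+w^{-\gamma}|\theta|^p$. The geometric series in Lemma 5.3 then has exponent $\sigma-\gamma>0$, and the exponent $3/2$ in Lemma 5.4 becomes $2-2/r<2$. The final application of Chebyshev's inequality is the same. Such sequence classes are studied by Ingster and Suslina (2000) and Cai and Low (2005), and we claim no new rate for them.

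### 4.3. The degenerate case

Let $s$ be an integer, $m=s-1$, $q<\infty$ and $f\in B^s_{p,q}(M)$. The integral in (5.4) tends to zero with $h$, so $\omega_f(h)=o(h^s)$. The $s$-th difference annihilates polynomials of degree at most $m$, so $|\Delta_h^sf(x)|\le2^s\operatorname{osc}f(x,sh)$. Thus $h^{-s}\Delta_h^sf\to0$ in $L_p$ on compact subsets of $(0,1)$.

The distributional limit of these quotients is $f^{(s)}$, so $f$ is almost everywhere a polynomial of degree less than $s$. A chi-square test with $s$ degrees of freedom then has rate $\varepsilon=o(\varrho_\varepsilon)$. This case must therefore be excluded from Theorem 2.1.

## 5. Proof of Theorems 2.1 and 2.2

Below, $C$ denotes constants that do not depend on $\varepsilon$, $a$, $j$ or the signal.

### 5.1. Proof of Theorem 2.1

Let $n=\lceil\sqrt N\rceil$, so that $\sqrt N\le n\le2\sqrt N$. Divide $[0,1]$ into $n$ equal blocks, and each block into $n$ cells of length $n^{-2}$. Fix an infinitely differentiable function $G$ supported in $(0,1)$ with $\|G\|=1$. The functions

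$$G_{b,k}(t)=n\,G(n^2t-nb-k),\qquad0\le b,k<n,$$

are supported in distinct cells and are orthonormal. We put one peak in each block. For $\kappa=(k_0,\dots,k_{n-1})\in\{0,\dots,n-1\}^n$, let

$$f_\kappa=a\varepsilon\sum_{b=0}^{n-1}G_{b,k_b}.$$

Then $\|f_\kappa\|^2=a^2\varepsilon^2n$, and (2.4) gives

$$a\varrho_\varepsilon\le\|f_\kappa\|\le\sqrt2\,a\varrho_\varepsilon. \tag{5.1}$$

**Lemma 5.1.** *For every $\kappa$, $\ \|f_\kappa\|_{B^s_{p,q}}\le Ca$.*

*Proof.* Put $u=n^2h$. Comparing $f_\kappa$ with zero, and with its Taylor polynomial of degree $m$ at $x$, we get

$$\operatorname{osc}f_\kappa(x,h)\le Ca\varepsilon n\min(1,u^{m+1}).$$

The oscillation vanishes unless $x$ is within distance $h$ of one of the $n$ occupied cells. Such points form a set of measure at most $n(n^{-2}+2h)=(1+2u)/n$. Hence

$$h^{-s}\omega_{f_\kappa}(h)\le Ca\,\varepsilon n^{2s+1-1/p}\,R(u),\qquad R(u)=\begin{cases}u^{m+1-s},&u\le1,\\ u^{1/p-s},&u>1.\end{cases} \tag{5.2}$$

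Since $n\le2\sqrt N$, we have $\varepsilon n^{2s+1-1/p}\le2^{2s+1}$. By (2.2) and $sp>1$, the function $R$ belongs to $L_q((0,\infty),du/u)$. As $dh/h=du/u$, the second term of the Besov norm is at most $Ca$. The first term satisfies $\|f_\kappa\|_p\le\|f_\kappa\|\le\sqrt2\,a$ by (5.1). □

Take $a_0=M/C$, with $C$ from Lemma 5.1. For $a\le a_0$, every $f_\kappa$ lies in $\mathcal F(a\varrho_\varepsilon)$.

Under $P_0$ the variables $\xi_{b,k}=\varepsilon^{-1}\int G_{b,k}\,dX$ are independent and standard normal. The Cameron–Martin formula states that

$$\frac{dP_f}{dP_0}=\exp\Big(\varepsilon^{-2}\int f\,dX-\tfrac12\varepsilon^{-2}\|f\|^2\Big).$$

The average likelihood ratio therefore factorizes over the blocks:

$$Z=n^{-n}\sum_\kappa\frac{dP_{f_\kappa}}{dP_0}=\prod_{b=0}^{n-1}\Big(\frac1n\sum_{k=0}^{n-1}e^{a\xi_{b,k}-a^2/2}\Big).$$

The factors are independent under $P_0$, each with mean 1 and variance $(e^{a^2}-1)/n$. Thus $E_0Z=1$ and

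$$E_0Z^2=\Big(1+\frac{e^{a^2}-1}n\Big)^n\le\exp(e^{a^2}-1).$$

A supremum is at least an average, so every test $\phi$ satisfies

$$\alpha_0(\phi)+\alpha_1(\phi,a\varrho_\varepsilon)\ge E_0[\phi+(1-\phi)Z]\ge1-E_0|Z-1|\ge1-(E_0Z^2-1)^{1/2}.$$

This proves the first assertion. The second follows by taking $a=\varrho'_\varepsilon/\varrho_\varepsilon\to0$. □

### 5.2. Proof of Theorem 2.2

We bound in turn the coefficients of $f$, the mean of $T$ and the variance of $T$.

**Lemma 5.2.** *If $f\in B^s_{p,q}(M)$ and $j\ge1$, then*

$$\sum_{\psi\in\Psi_j}|\langle f,\psi\rangle|^p\le L\,2^{-j\sigma}, \tag{5.3}$$

*where $L=(m+1)(2^{s+1}M)^p$.*

*Proof.* Let $h=2^{-j}\le1/2$. First, $\omega_f(h)\le2^{s+1}Mh^s$. This is immediate for $q=\infty$. For $q<\infty$ it follows from the monotonicity of $\omega_f$, which gives

$$\tfrac12\big((2h)^{-s}\omega_f(h)\big)^q\le\int_h^{2h}\big(t^{-s}\omega_f(t)\big)^q\frac{dt}t\le M^q. \tag{5.4}$$

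Now let $\psi\in\Psi_j\cap U_I$, where $|I|=h$. For any polynomial $P$ of degree at most $m$,

$$|\langle f,\psi\rangle|=|\langle f-P,\psi\rangle|\le h^{1/2}\sup_I|f-P|.$$

Hence $|\langle f,\psi\rangle|\le h^{1/2}\operatorname{osc}f(x,h)$ for every $x\in I$. Raise this to the power $p$, average over $x\in I$, and sum over $\psi$. Each interval carries $m+1$ basis functions, so

$$\sum_{\psi\in\Psi_j}|\langle f,\psi\rangle|^p\le(m+1)\,h^{p/2-1}\omega_f(h)^p\le Lh^\sigma.\qquad\square$$

For $Y\sim\mathcal N(\theta,1)$ we have $EY^4=\theta^4+6\theta^2+3$ and $EY^8=\theta^8+28\theta^6+210\theta^4+420\theta^2+105$. Therefore

$$E(Y^4-3)=6\theta^2+\theta^4,\qquad\operatorname{Var}Y^4=16\theta^6+168\theta^4+384\theta^2+96\le C(1+\theta^6). \tag{5.5}$$

The sum of the means of the terms of $T$ is thus

$$\mu=\sum_{j\ge0}w_j\sum_{\psi\in\Psi_j}(6\theta_\psi^2+\theta_\psi^4).$$

It is finite because $\sum_\psi\theta_\psi^2=\varepsilon^{-2}\|f\|^2<\infty$.

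**Lemma 5.3.** *If $f\in B^s_{p,q}(M)$, then $\mu\ge\varepsilon^{-2}\|f\|^2-C_1\sqrt N$, where $C_1$ depends only on $s,p,m,M$.*

*Proof.* At levels with $2^j\le N$ we have $w_j=1$, so $\theta_\psi^2\le6w_j\theta_\psi^2$. At the other levels we apply (3.1) with $w=w_j$. By Parseval's identity,

$$\varepsilon^{-2}\|f\|^2\le\mu+\sum_{j:\,2^j>N}w_j^{p/2-1}\sum_{\psi\in\Psi_j}|\theta_\psi|^p.$$

If $2^j>N$, then $j\ge1$ and $w_j=N2^{-j}<1$. By (5.3) and (2.4), the inner sum is at most $L\varepsilon^{-p}2^{-j\sigma}=L\sqrt N\,w_j^\sigma$. Since

$$\beta:=\sigma+p/2-1=(sp-1)+(p-1)>0,$$

the double sum is at most

$$L\sqrt N\sum_{j:\,2^j>N}w_j^\beta\le\frac{L\sqrt N}{1-2^{-\beta}}.\qquad\square$$

**Lemma 5.4.** *For every $f\in L_2[0,1]$, the series (3.2) converges $P_f$-almost surely, and*

$$E_fT=\mu,\qquad\operatorname{Var}_fT\le C_2(N+\mu^{3/2}),$$

*where $C_2$ depends only on $m$.*

*Proof.* By (5.5), the sum of the variances of the terms is at most $C\sum_jw_j^2\sum_{\psi\in\Psi_j}(1+\theta_\psi^6)$. Here

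$$\sum_jw_j^2\,\#\Psi_j\le2(m+1)\Big(\sum_{2^j\le N}2^j+N^2\sum_{2^j>N}2^{-j}\Big)\le8(m+1)N,$$

and, because $w_j\le1$,

$$\sum_j\sum_{\psi\in\Psi_j}w_j^2\theta_\psi^6\le\sum_j\sum_{\psi\in\Psi_j}(w_j\theta_\psi^4)^{3/2}\le\mu^{3/2}.$$

A series of independent variables with summable means and variances converges almost surely and in mean square, and its mean and variance are the corresponding sums. □

It remains to apply Chebyshev's inequality twice. Under $H_0$ we have $\mu=0$, so

$$\alpha_0(\phi^*_\varepsilon)=P_0(T>z\sqrt N)\le C_2/z^2.$$

Put $c_1=(2z+C_1)^{1/2}$ and let $f\in\mathcal F(c_1\varrho_\varepsilon)$. By (2.4), $\varepsilon^{-2}\|f\|^2\ge c_1^2\sqrt N$, so Lemma 5.3 gives $\mu\ge2z\sqrt N\ge2z$. Consequently

$$P_f(T\le z\sqrt N)\le P_f\big(|T-\mu|\ge\mu/2\big)\le\frac{4C_2(N+\mu^{3/2})}{\mu^2}\le\frac{C_2}{z^2}+\frac{4C_2}{\sqrt{2z}}.$$

Choose $z$ so large that the last expression is at most $\min(\alpha_0,\alpha_1)$. Both error bounds then hold for every $\varepsilon\in(0,1]$. □

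## References

[1] Alpert, B.K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.*, **24**, 246–262.

[2] Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, **8**, 577–606.

[3] Cai, T.T. and Low, M.G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.*, **33**, 2930–2956.

[4] Ingster, Yu.I. (1982). Minimax nonparametric detection of signals in white Gaussian noise. *Problems Inform. Transmission*, **18**, 130–140.

[5] Ingster, Yu.I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.*, **2**, 85–114, 171–189, 249–268.

[6] Ingster, Yu.I. and Suslina, I.A. (2000). Minimax nonparametric hypothesis testing for ellipsoids and Besov bodies. *ESAIM Probab. Statist.*, **4**, 53–135.

[7] Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Lecture Notes in Statistics 169. Springer, New York.

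[8] Johnstone, I.M. (2019). *Gaussian Estimation: Sequence and Wavelet Models.* Book draft, Stanford University.

[9] Kock, A.B. and Preinerstorfer, D. (2021). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. arXiv:2103.11201.

[10] Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Statist.*, **6**, 91–122.

[11] Lepski, O.V. and Spokoiny, V.G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli*, **5**, 333–358.

[12] Spokoiny, V.G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.*, **24**, 2477–2498.
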